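\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Inst}{\mathcal{P}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Attr}{\operatorname{Attr}}
\newcommand{\Next}{\mathord{\bigcirc}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}

\title{Distributed Mimicking in Separated Domains:\\
Synthesis for Separated LTL Mappings Is Decidable\\ on Every Acyclic Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthesizing strategies for agents with incomparable information is undecidable for LTL specifications. We show that separation removes this obstacle. In our model, each of several synchronous agents acts against an adversarial environment in its own finite domain, and the agents exchange messages over links of bounded capacity. The specification is a \emph{separated mapping}: a Boolean combination of LTL formulas, each about the infinite trace of a single domain, and none about the messages. We prove that synthesis is decidable on every acyclic network, and that finite memory suffices. The problem is 3NEXPTIME-complete in combined and mapping complexity, and NEXPTIME-complete in domain complexity. The same holds on all networks if, in each domain, either only the agent or only the environment has choices. With cycles and unrestricted domains, the problem is undecidable for three agents.
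\end{abstract}

\section{Introduction}

Agents often have to adapt their behavior to systems that they can observe but cannot influence. \citet{DFPZ22} formalized this task as Mimicking Behaviors in Separated Domains (MBSD). Two agents move in two disjoint domains, and the second must respond to the first so that a temporal \emph{mapping} between their traces holds. That paper ends by asking how much can be gained, in general, from separating the domains and the conditions placed on them. Its main evidence for a gain is the work of \citet{Amram21}, where separation speeds up synthesis for a fragment of LTL on infinite traces.

With one mimicking agent and finite domains, synthesis is decidable whether or not anything is separated, so only the running time is at stake. With several agents, much more is at stake. If two of them receive incomparable information, a pattern called an \emph{information fork}, then LTL synthesis is undecidable \citep{PR90,FS05}. Two robots that imitate two different people already form a fork.

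In this work, we show that separation makes such problems decidable. We consider $n$ agents, each in its own finite domain, where it alternates moves with an adversarial environment. The agents move in synchronous rounds and send messages over a network of directed links with finite alphabets. The goal is a \emph{separated mapping}, that is, a Boolean combination of LTL formulas, each evaluated on the infinite trace of one domain. The formulas are unrestricted, so the case $n=1$ is full LTL synthesis. The Boolean combination is evaluated anew on each run, so the agents have to coordinate. The mapping does not mention the messages. We call the problem \emph{Distributed} MBSD (DMBSD).

Following \citet{DFPZ22}, we distinguish \emph{combined} complexity, where everything is input, \emph{mapping} complexity, where only the mapping varies, and \emph{domain} complexity, where only the domains vary. Our results are the following.
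\begin{itemize}
\item DMBSD is decidable on every acyclic network, whatever its forks and link capacities, and every solvable instance has a finite-memory solution (Theorem~\ref{thm:main}).
\item On acyclic networks it is 3NEXPTIME-complete in combined and mapping complexity, and NEXPTIME-complete in domain complexity (Theorems~\ref{thm:main} and~\ref{thm:hard}). The combined bound is elementary although $n$ is part of the input. For general LTL, even pipelines have nonelementary complexity \citep{PR90}.
\item The same bounds hold on all networks when each domain is controlled by one side only, as in the original MBSD model (Theorem~\ref{thm:onesided}).
\item With cycles and arbitrary domains, DMBSD is undecidable for three agents (Theorem~\ref{thm:undec}).
\end{itemize}

The reason for decidability is that a separated mapping cannot compare times in different domains. A strategy may still use those times in complicated ways. We prove, by a Baire category argument followed by Ramsey's theorem, that after a bounded opening the agents only need the \emph{order} of boundedly many events. This turns any solution into a finite table. Conversely, we show how to execute such a table, although the agents have delayed information, cannot pause their environments, and can recognize some of the events only in the limit.

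Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:acyclic} treats acyclic networks and Section~\ref{sec:cycles} networks with cycles. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{LTL Basics}

We use LTL on infinite words, with the operators $\Next$ (next), $\Until$ (until), $\Diamond$ (eventually) and $\Box$ (always). The size $|\varphi|$ of a formula is its length. From $\varphi$ one can compute, in time $2^{2^{O(|\varphi|)}}$, a deterministic Rabin automaton that accepts its models \citep{VW94,Safra88}. Acceptance by this automaton depends only on the set of states visited infinitely often.

\subsection{Two-player Games}

An \emph{arena} is a finite directed graph whose node set $V$ is partitioned into \emph{environment nodes} and \emph{agent nodes}. Every edge joins nodes of different kinds, every node has a successor, and there is an initial environment node. A \emph{history} is a finite path from the initial node, and a \emph{play} is an infinite one. Positions are numbered from $0$. \emph{Round} $t\geq1$ consists of the environment's move to position $2t-1$ and the agent's move to position $2t$. We write $\Inf(y)$ for the set of nodes that occur infinitely often in a play $y$.

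A \emph{subarena} is a nonempty set $L\subseteq V$ in which every node has a successor in $L$. An \emph{exit} of $L$ is a node outside $L$ that is a successor of an environment node of $L$. We write $L^+$ for $L$ together with its exits.

A \emph{trap of $L$} is a nonempty set $S\subseteq L$ such that every environment node of $S$ has a successor in $S$, and no agent node of $S$ has a successor in $L\setminus S$. For $X\subseteq L$, the \emph{attractor} $\Attr_L(X)$ consists of the nodes of $L$ from which the agent can force a visit to $X$ when both players are confined to $L$. A memoryless \emph{attractor strategy} does so in fewer than $|L|$ moves. We use three standard facts about a subarena $L$ \citep{Zielonka98}: a trap of $L$ is a subarena; a trap of a trap of $L$ is a trap of $L$; and $L\setminus\Attr_L(X)$ is empty or a trap of $L$.

\subsection{Category, Colorings and Tilings}\label{sec:tools}

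By Baire's theorem, given countably many closed subsets of a nonempty compact metric space, some point lies on the boundary of none of them. By the theorem of \citet{Ramsey30}, given finitely many colorings, each of which colors the subsets of $\Nat$ of some fixed finite size with finitely many colors, there is an infinite $I\subseteq\Nat$ on whose subsets each coloring is constant.

A \emph{tile system} is a finite set of tiles with a horizontal and a vertical compatibility relation. For a word $w=w_0w_1\cdots$ of tiles, a \emph{$w$-tiling} of $\Nat^2$, or of a square, places compatible tiles on adjacent cells and has a bottom row that begins with $w$. We use the standard encoding of computations in which successive rows spell successive configurations \citep[see][]{vEB97}. For every nondeterministic Turing machine $M$, it gives a tile system, a polynomial $p$, and a polynomial-time map from inputs $z$ to finite words $w$, with two properties. If $M$ has an infinite run on $z$, then $\Nat^2$ has a $w$-tiling. If a square of side at least $p(|z|+q)$ has a $w$-tiling, then $M$ has a run of $q$ steps on $z$.

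\section{Distributed Mimicking in Separated Domains}\label{sec:problem}

\begin{definition}[Domain]
A \emph{domain} over a finite set $\Prop$ is an arena whose environment nodes, also called \emph{states}, are labeled by subsets of $\Prop$. The \emph{trace} of a play is the sequence of labels of its states. A domain is a \emph{leader} if every agent node has one successor. A domain that is not a leader is a \emph{follower} if every environment node has one successor. Leaders and followers are called \emph{one-sided}.
\end{definition}

General domains cover reactive plants and fully observable nondeterministic planning domains. Domains are given explicitly.

\begin{definition}
An instance of DMBSD is a tuple $\Inst=(\D_1,\dots,\D_n,\Net,\Phi)$, where:
\begin{itemize}
\item $\D_1,\dots,\D_n$ are domains over pairwise disjoint sets $\Prop_1,\dots,\Prop_n$;
\item the \emph{network} $\Net$ is a set of directed links between the agents $1,\dots,n$, each with a finite alphabet of at least two messages;
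\item $\Phi$ is a \emph{separated mapping}: a Boolean combination of LTL formulas, called \emph{components}, each over a single set $\Prop_j$.
\end{itemize}
The network is \emph{acyclic} if its links form no directed cycle.
\end{definition}

In every round, the following happens for $j=1,\dots,n$ in turn. The environment moves in $\D_j$. Then agent $j$ moves in $\D_j$ and sends one message on each of its outgoing links. A \emph{strategy} for $j$ chooses the move and the messages as a function of the history of $\D_j$ and of the messages that $j$ has received so far. An \emph{outcome} of a profile $\sigma=(\sigma_1,\dots,\sigma_n)$ is a tuple of plays that results from $\sigma$ and some choice of environment moves.

\begin{definition}
A profile is a \emph{solution} to $\Inst$ if each of its outcomes satisfies $\Phi$, where every component is evaluated on the trace of its own domain.
\end{definition}

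The infinite-trace variant of MBSD has one leader, whose agent reports the current state over a link, and one follower. Target mappings $\bigwedge_i(\Diamond\varphi_i\to\Diamond\psi_i)$ are separated, and so are the Separated GR($k$) formulas of \citet{Amram21}. Point-wise mappings $\Box(\varphi\to\psi)$ across two domains are not. Finite-trace components are covered when each domain marks the end of its own trace, by the usual translation of LTL$_f$ into LTL \citep{DV13}. A stopping time shared by all domains, as in \citet{DFPZ22}, is not covered.

\section{Mimicking over Acyclic Networks}\label{sec:acyclic}

We begin with an example. We then define finite certificates, prove that they exist exactly when solutions do, and determine the complexity.

\subsection{Separated Mappings in a Rubik's Cube Class}

Three teachers try to solve their cubes, each by a different method. Teacher $i$ is a leader with a proposition $\mathit{solved}_i$. For each pair $P$ of teachers there is a learner, a follower who watches these two teachers only. The learner can irrevocably adopt the method of one teacher $i\in P$, which makes $\mathit{adopt}_{P,i}$ true. Consider the conjunction of the following formulas, for all $P$ and $i\in P$:
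\begin{gather*}
\Diamond \mathit{adopt}_{P,i}\to\Diamond \mathit{solved}_i,
\qquad
\Diamond \mathit{solved}_i\to\bigvee_{k\in P}\Diamond \mathit{adopt}_{P,k},\\
\bigwedge_k\Diamond \mathit{solved}_k\to\bigvee_k\bigwedge_{Q\ni k}\Diamond \mathit{adopt}_{Q,k}.
\end{gather*}
A learner must adopt a successful method if it sees one. If all teachers succeed, two learners must adopt the same method.

Every two learners form an information fork. A fixed preference among the methods does not help, since a learner cannot wait for a teacher who may never finish. But there is a solution: each learner follows whichever of its teachers finishes first, with ties broken by index. The order of events coordinates the learners, although the mapping cannot mention that order. Our certificates generalize this device.

\subsection{Certificates}\label{sec:cert}

Fix an instance with an acyclic network. Write $i\prec j$, and call $i$ an \emph{ancestor} of $j$, if a nonempty path of links leads from $i$ to $j$. The order of turns within a round is irrelevant to the upper bound, so we renumber the agents in such a way that $i\prec j$ implies $i<j$.

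Replace each domain by its product with the deterministic automata of its components. This gives arenas with disjoint node sets $V_1,\dots,V_n$, whose plays correspond bijectively to the original ones. Let $N=\max_j|V_j|$. A tuple $(L_1,\dots,L_n)$ of node sets determines a truth value for each component, by projection to the states of its automaton. The tuple is \emph{accepting} if these values satisfy $\Phi$. An outcome $y$ thus satisfies $\Phi$ iff $(\Inf(y_j))_j$ is accepting.

Given a profile $\sigma$ and arbitrary plays $y_i$ for $i\prec j$, we can compute the messages sent to $j$, by feeding the plays to the strategies in increasing order of $i$. With these messages fixed, $\sigma_j$ becomes an ordinary strategy $\sigma_j[y]$ in arena $j$. It has the following property.
\begin{quote}
\emph{Causality.} The move of $\sigma_j[y]$ to position $p$ depends on $y$ only through the positions before $p$ of the ancestors' plays. A tuple $y$ is an outcome iff every $y_j$ is consistent with $\sigma_j[y]$.
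\end{quote}

\paragraph{Openings.}
In the first rounds an agent may have to take decisions before much information can reach it. We record these rounds exactly. Let $T_j=(n-j)N$. An \emph{opening protocol} $\pi$ is a profile restricted to the first $nN$ rounds. An \emph{opening} is a tuple $u=(u_j)_j$ obtained from an outcome of $\pi$ by keeping the first $T_j$ rounds in arena $j$.

Since $T_i\geq T_j+N$ for $i\prec j$, the opening determines $\pi_j[u]$ up to round $T_j+N$. A \emph{continuation} of $u_j$ is a history of at most $T_j+N$ rounds that has $u_j$ as a prefix and is consistent with $\pi_j[u]$. Let $R_j(u)$ be the set of last nodes of continuations.

\paragraph{Scripts.}
A \emph{step} assigns a set $S_j\subseteq V_j$, called an \emph{entry}, to each agent $j$ that \emph{takes part} in it. There are three kinds of steps. All agents take part in a \emph{start}. A \emph{jump} or a \emph{narrowing} has an \emph{initiator} $i$, and exactly the agents $j\succeq i$ take part in it. Intuitively, the entry $S_j$ says that from now on the environment keeps play $j$ inside $S_j$. A jump stands for an event that has been observed. A narrowing stands for a guess that some nodes will not be visited again.

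A \emph{script} $s$ consists of an opening, a start, and a sequence of jumps and narrowings, with at most
\[K=(N+1)^n+nN\]
steps in total. We write $S_j(s)$ for the last entry of $j$ in $s$. The \emph{view} $s|_j$ keeps only the steps in which $j$ takes part. In these steps, and in the opening, it keeps only the data of the agents $i\preceq j$. Note that $s|_j$ determines $s|_i$ for $i\preceq j$.

A \emph{table} $F$ assigns a subset of $V_j$ to each view of each agent $j$. We write $F_j(s)$ for the set assigned to $s|_j$. It is intended to be the set of nodes that play $j$ visits infinitely often. An entry $S_j$ is \emph{legal} in the following cases:
\begin{itemize}
\item in a start after the opening $u$, if it is a trap of $V_j$ that meets $R_j(u)$;
\item in a jump after the script $s$, if it is a trap of $V_j$ that meets $F_j(s)^+$;
\item in a narrowing after the script $s$, if it is a trap of $F_j(s)$.
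\end{itemize}
A script or a view is legal if all its entries are.

\begin{definition}[Certificate]
A \emph{certificate} is an opening protocol $\pi$ with a table $F$ such that, for every legal script $s$:
\begin{itemize}
\item[\rm(C1)] each $F_j(s)$ is a subarena contained in $S_j(s)$, and none of its exits lies in $S_j(s)$;
\item[\rm(C2)] the tuple $(F_j(s))_j$ is accepting.
\end{itemize}
\end{definition}

For a certificate, every legal view is the view of a legal script. Indeed, the missing entries can be supplied step by step, using $V_k$ in a start or a jump and the current value of $F_k$ in a narrowing. Hence (C1) also applies to legal views.

\subsection{From Solutions to Certificates}\label{sec:necessity}

Fix a solution $\sigma$. We first choose environment behaviors that are generic for $\sigma$.

A \emph{seed} for $j$ is a pair $(h,S)$, where $h$ is a history of arena $j$ and $S\subseteq V_j$. Seeds $(h_j,S_j)$ and sequences $g_j\in V_j^\omega$, one for each agent, \emph{generate} plays $y_1,\dots,y_n$, in this order, as follows. The play $y_j$ begins with $h_j$. Afterwards, the agent follows $\sigma_j[y]$. At position $p$, the environment moves to $g_j(p)$ if this node is a successor and lies in $S_j$. Otherwise it moves to a default successor, which is chosen in $S_j$ whenever possible. By causality, the plays up to position $p$ depend only on the sequences up to position $p$.

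Let $\Omega$ be the product of one copy of $V_j^\omega$ for each agent $j$ and each seed for $j$. This is a countable product, and hence a compact metrizable space. For a tuple of seeds, a tuple of node sets $(L_j)_j$ and a number $m$, consider the points of $\Omega$ for which each generated play $y_j$ stays in $L_j$ from position $m$ on. These points form a closed set, and there are countably many such sets. Fix $g^*\in\Omega$ on the boundary of none of them. From now on, each seed uses its own coordinate of $g^*$.

An outcome $y$ of $\sigma$ is \emph{tame} if it is generated by seeds $(h_j,S_j)$ such that each $y_j$ stays in $S_j$ from the last node of $h_j$ on.

\begin{lemma}\label{lem:tame}
Let $y$ be tame, with seeds $(h_j,S_j)$, and let $L_j=\Inf(y_j)$.
\begin{enumerate}
\item[\rm(a)] No exit of $L_j$ lies in $S_j$.
\item[\rm(b)] There is a position $m$, from which on every $y_j$ stays in $L_j$, with the following property. Let $z$ be an outcome that agrees with $y$ up to position $m$. If there is a position $p>m$ with $z_j(p)\notin L_j$ for some $j$, then the least such $p$ is odd.
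\end{enumerate}
\end{lemma}

\begin{proof}
Each $y_j$ stays in $L_j$ from some common position $m_0$ on. So $g^*$ belongs to the corresponding closed set, and therefore to its interior. Choose $m\geq m_0$, beyond the end of every $h_j$, such that changing the $n$ relevant sequences after position $m$ does not lead out of that set. We obtain:
\begin{quote}
$(*)$ Let $z$ be an outcome that agrees with $y$ up to position $m$, and let $p>m$. If all environment moves of $z$ to positions in $(m,p]$ lead into the respective sets $S_j$, then $z_j(p)\in L_j$ for all $j$.
\end{quote}
Indeed, writing those moves into the sequences makes the same seeds generate $z$ up to position $p$.

For (a), suppose that an environment node $v\in L_j$ has a successor $v'\in S_j\setminus L_j$. Choose $p>m$ with $y_j(p-1)=v$. Take an outcome that agrees with $y$ up to position $p$, except that play $j$ moves to $v'$ at $p$. It contradicts $(*)$.

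For (b), suppose that the least $p$ is even. Then all environment moves to positions in $(m,p]$ lead into the sets $L_j\subseteq S_j$, which again contradicts $(*)$.
\end{proof}

\begin{lemma}\label{lem:necessity}
If $\Inst$ has a solution, then it has a certificate.
\end{lemma}

\begin{proof}
Let $\pi$ be the restriction of $\sigma$ to $nN$ rounds. A \emph{timing} of a script assigns increasing natural numbers to its steps after the start. We associate seeds, and thus plays, with every timed script. Below, choices are resolved by a fixed order on histories. When no history qualifies, the one consisting of the initial node is used.

For the start, the seed of $j$ is $(h_j,S_j)$, where $S_j$ is its entry and $h_j$ is a continuation of $u_j$ that ends in $S_j$.

Now suppose that the plays $y$ have been defined, and append a step with time $t$. Agents that do not take part keep their seeds. Their ancestors do not take part either, so they also keep their plays. We treat the other agents $j$ in increasing order. Let $m_j\leq t$ be the largest position up to which the new and the old plays of all ancestors of $j$ agree. Call a history a \emph{candidate} if it ends in the new entry $S_j$, and is either a prefix of $y_j$ or such a prefix followed by one environment move. The new seed is $(h_j,S_j)$, where $h_j$ is a longest candidate that ends at a position at most $m_j$.

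By induction, play $j$ depends only on the view $s|_j$ and on the times of the steps in this view. For each of the finitely many views, color its timings by the resulting set $\Inf(y_j)$. Ramsey's theorem gives an infinite $I\subseteq\Nat$ on which all these colorings are constant. Let $F_j(s)$ be the constant color of $s|_j$.

We show that every legal script has a timing in $I$ whose seeds generate a tame outcome.

For a legal start, the required continuations exist. Every $y_i$ extends $u_i$, so $h_j$ is consistent with $\sigma_j[y]$, and $y$ is an outcome. Since $S_j$ is a trap of $V_j$, play $j$ remains in $S_j$. Thus $y$ is tame.

Next, let $s$ have such a timing, with outcome $y$, and put $L_j=\Inf(y_j)=F_j(s)$. Append a legal step with a time $t\in I$ larger than the previous ones, and let $y'$ be the new plays. Each new entry $S_j$ meets $L_j^+$, so there are arbitrarily long candidates. By induction on $j$, both $m_j$ and the length of $h_j$ tend to infinity with $t$. For large $t$, the agent moves in $h_j$ are thus moves of $y_j$ at positions at most $m_j$. By causality they are consistent with $\sigma_j[y']$, and so $y'$ is an outcome. If the step is a jump, its entries are traps of the whole arenas, and $y'$ is tame.

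If the step is a narrowing, take $m$ from Lemma~\ref{lem:tame}(b), and take $t$ so large that every new $h_j$ ends after position $m$. From the end of $h_j$ on, play $y'_j$ stays in $S_j$ for as long as it stays in $L_j$, because $S_j$ is a trap of $L_j$. Suppose that $y'_j(p)\notin L_j$ for some $j$ and some $p>m$, with $p$ least. Then $j$ takes part in the step. Moreover, $p$ lies beyond $h_j$, since every node of $h_j$ after position $m$ is a node of $y_j$ at that position or lies in $S_j\subseteq L_j$. So $y'_j(p-1)\in S_j$. By Lemma~\ref{lem:tame}(b), the move to $p$ is an environment move, and so it leads into $S_j$. This is a contradiction. Hence $y'$ is tame.

For every legal script $s$ we now have a tame outcome $y$ with $\Inf(y_j)=F_j(s)$, whose seeds contain the sets $S_j(s)$. Tameness and Lemma~\ref{lem:tame}(a) give (C1). Condition (C2) holds because $\sigma$ is a solution.
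\end{proof}

\subsection{From Certificates to Solutions}\label{sec:sufficiency}

Fix a certificate $(\pi,F)$. An agent whose view is $s$ tries to keep its play in $F_j(s)$. When the environment takes an exit, the agent has to initiate a jump, which its descendants must answer. The first difficulty is to make do with boundedly many jumps.

Fix an agent $j$. For a legal view $s$ of $j$, let $s\cdot S$ denote $s$ followed by a jump with initiator $j$ and entry $S$. If $s$ has at most $K-d$ steps, define
\begin{align*}
A_0(s)&=\emptyset,\qquad
A_d(s)=\Attr_{V_j}\Big(\bigcup_{S\text{ legal}}W_{d-1}(s\cdot S)\Big)\quad(d\geq1),\\
W_d(s)&=\begin{cases}A_d(s)\cup F_j(s)&\text{if every exit of $F_j(s)$ lies in $A_d(s)$,}\\ A_d(s)&\text{otherwise.}\end{cases}
\end{align*}
Intuitively, from $W_d(s)$ the agent can settle with at most $d$ further jumps of its own.

\begin{lemma}\label{lem:settle}
Consider a view of $j$ with at most $K-N$ steps whose last step is a start or a jump. Suppose that the entry of $j$ in that step is still missing, and that all other entries are legal. Let $s[S]$ be the view completed by the entry $S$. Let $R=R_j(u)$ in the case of a start, and let $R$ be the value of $F_j$ before the last step in the case of a jump. Then
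\[R\subseteq\Attr_{V_j}\Big(\bigcup_{S\text{ legal}}W_N(s[S])\Big).\]
\end{lemma}

\begin{proof}
Otherwise the complement $X_0$ of this attractor is a trap that meets $R$. It is therefore a legal entry, and it is disjoint from $W_N(s_0)$, where $s_0=s[X_0]$.

Suppose that $k<N$, and that $s_k$ is a legal view whose last entry $X_k$ for $j$ is disjoint from $W_{N-k}(s_k)$. By (C1), $F_j(s_k)$ is a nonempty subset of $X_k$, so it is not contained in $W_{N-k}(s_k)$. It therefore has an exit $v\notin A_{N-k}(s_k)$. By (C1) again, $v\notin X_k$. The set
\[X_{k+1}=V_j\setminus A_{N-k}(s_k)\]
is a trap that contains both $X_k$ and $v$. Hence $s_{k+1}=s_k\cdot X_{k+1}$ is legal. By the definition of $A_{N-k}$, the set $X_{k+1}$ is disjoint from $W_{N-k-1}(s_{k+1})$.

We obtain nonempty sets $X_0\subsetneq X_1\subsetneq\dots\subsetneq X_N$, which is impossible since $|V_j|\leq N$.
\end{proof}

\begin{lemma}\label{lem:sufficiency}
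From a certificate one can compute a finite-memory solution.
\end{lemma}

\begin{proof}
We describe the strategy of agent $j$ in four parts, and then prove correctness. The agent updates its memory after each move of either player in its arena.

\medskip\noindent\emph{1. The opening.}
Agent $j$ follows $\pi$ for $T_j$ rounds. Its ancestors follow $\pi$ for longer, so the resulting histories form an opening $u$.

The agent then stalls until it is told, in Part~3, to answer the start. To stall, it maintains a continuation of $u_j$ that ends in its actual node, and it moves as $\pi_j[u]$ would after this continuation. When a move closes a cycle within the positions from $2T_j$ on, it erases the cycle from the continuation. The continuation therefore stays within $T_j+N$ rounds. The messages needed for this have already arrived, and were sent by agents that were still following $\pi$. Throughout, the actual node lies in $R_j(u)$.

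\medskip\noindent\emph{2. Jumps.}
After the start, the agent holds a legal view $s$ and a number $d$ such that its node lies in $W_d(s)$. If its node lies in $F_j(s)$, and all exits of $F_j(s)$ lie in $A_d(s)$, the agent \emph{rests}. It then makes only moves inside $F_j(s)$, as specified in Part~4, and the next node is again in $W_d(s)$. Otherwise its node lies in $A_d(s)$. It then plays the attractor strategy until it reaches some set $W_{d-1}(s\cdot S)$. There it \emph{initiates} a jump with entry $S$, and continues with the pair $(s\cdot S,d-1)$.

The agent must also \emph{answer} the start and every jump initiated by an ancestor. It begins to answer a jump only while at rest, and only when it knows the entries of its ancestors in that step. By Lemma~\ref{lem:settle}, it can force the play into some set $W_N(s[S])$. There it takes $S$ as its entry, and continues with the pair $(s[S],N)$.

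Each answer is followed by at most $N$ jumps of the agent's own before the next answer. By induction on $j$, the start and the jumps initiated by the agents $1,\dots,j$ number at most $(N+1)^j$. The $a$-th answer of $j$ produces a view with at most $(a-1)(N+1)+1$ steps, where $a\leq(N+1)^{j-1}$. This is at most $(N+1)^n-N$, so Lemma~\ref{lem:settle} is applicable. Each attractor run takes fewer than $N$ moves. So, once stalling is over, the agent spends fewer than $KN$ moves of the entire play not resting.

\medskip\noindent\emph{3. Communication and the order of jumps.}
After round $nN$, time is divided into \emph{epochs} $0,1,2,\dots$ of equal length. The activity of $j$ is divided into \emph{phases}. Phase $0$ begins when epoch $3j$ begins. Phase $r\geq1$ begins at the first moment of epoch $3j+r$ at which $j$ rests.

Each step gets a \emph{stamp} $(r,c_1,\dots,c_n)$, and stamps are ordered lexicographically. The start belongs to phase $0$ and has the stamp $(0,\dots,0)$. When phase $r$ begins, agent $j$ sets a private clock to $(r,0,\dots,0)$. It then answers the start, if $r=0$, and all jumps that its ancestors initiated in their phase $r$. It does so in stamp order, beginning each answer as soon as it rests again. On answering a step, it sets the clock to that step's stamp. On initiating a jump, it increments coordinate $c_j$ of the clock and uses the result as the stamp.

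At the end of each epoch, every agent $i$ composes a \emph{report}. The report contains $u_i$, the set of nodes visited during the epoch, and the current node. If a phase of $i$ ended during the epoch, it also lists the steps that $i$ answered or initiated in that phase, with their stamps and the entries of $i$. The phase number is omitted, since the epoch determines it. The size of a report is thus bounded independently of the length of an epoch. We choose this length to exceed $KN$, and to be large enough for all reports on one epoch to be relayed to all descendants during the next.

This schedule can be kept. By the bound in Part~2, phase $r$ of $j$ begins, and its answers are completed, within epoch $3j+r$. Phase $r$ of an ancestor $i$ ends in epoch $3i+r+1$. The report on it therefore reaches $j$ before epoch $3i+r+3\leq3j+r$.

The last nonzero coordinate in the stamp of a jump is that of its initiator. So the stamps that $j$ answers vanish from coordinate $c_j$ on, and any two of them differ before that coordinate. It follows that $j$ handles all its steps, answered or initiated, in strictly increasing stamp order, and that distinct steps have distinct stamps. Ordering all steps by stamp thus yields one script $s^*$, such that the view held by $j$ is always a prefix of $s^*|_j$. Each entry was chosen legal for the steps before it. By induction on $j$, the ancestors' entries supplied to Lemma~\ref{lem:settle} are therefore legal, and $s^*$ is legal. From some time on, every agent $j$ rests forever with the view $s^*|_j$, and its play stays in $F_j(s^*)$.

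\medskip\noindent\emph{4. Moves at rest.}
Agent $j$ keeps a list of all nodes of the arenas $i\preceq j$. The list is sorted by the last epoch in which each node was visited, earliest first. Nodes not visited in any epoch come first, and ties are broken by a fixed global order. The list takes an epoch into account once all reports on it have arrived. Let $v_j$ be the current node of $j$, and let $v_k$ be the last reported node of $k$, for $k\prec j$.

To choose a move, the agent \emph{scans} the list, extending a temporary copy $s$ of its view. Let $c\in V_i$ be the next node of the list. If $c\notin F_i(s)$, it is skipped. Otherwise, the agent tries to append a narrowing with initiator $i$. It determines the entries of the agents $k$ with $i\preceq k\preceq j$ in increasing order, as follows. Put $L=F_k(s)$, and
\[U_1=\begin{cases}L\setminus\Attr_L(\{c\})&\text{if }k=i,\\ L&\text{otherwise.}\end{cases}\]
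As long as $U_\ell\neq\emptyset$, let $B_\ell$ be the value of $F_k$ after the narrowing in which $k$ has the entry $U_\ell$ and the earlier agents have the entries already determined. Put
\[U_{\ell+1}=U_\ell\setminus\Attr_{U_\ell}(B_\ell).\]
Every nonempty $U_\ell$ is a trap of $L$, and hence a legal entry. By (C1), $B_\ell$ is a subarena contained in $U_\ell$ with no exit in $U_\ell$. So the \emph{layers} $\Attr_{U_\ell}(B_\ell)$ partition $U_1$.

If $v_k\in B_\ell$ for some $\ell$, the entry of $k$ is $U_\ell$, and the scan continues. Otherwise the scan stops. If it stops at $k=j$, then $v_j$ lies in a layer, or $i=j$ and $v_j\in\Attr_L(\{c\})$. The agent then follows the corresponding attractor strategy, unless $v_j=c$. In all other cases, including exhaustion of the list, it makes any move inside the current set $F_j(s)$.

A scan appends at most $nN$ narrowings, so the bound $K$ is respected. The successive sets $F_j(s)$ decrease, and all of them contain both $v_j$ and the chosen successor.

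\medskip\noindent\emph{Correctness.}
Consider an outcome $y$. Let $e_1,\dots,e_q$ be the nodes of all arenas that are visited finitely often, sorted as in Part~4. Eventually, the list of each agent $j$ begins with those $e_p$ that belong to the arenas $i\preceq j$, in this order.

\begin{claim}
For each $p\leq q$ there is a legal script $s_p$ such that, for every agent $j$, the set $F_j(s_p)$ avoids $e_1,\dots,e_p$, and from some time on:
\begin{itemize}
\item the play $y_j$ stays in $F_j(s_p)$;
\item every scan of $j$ gets past its nodes among $e_1,\dots,e_p$, and then holds the view $s_p|_j$.
\end{itemize}
\end{claim}

To prove the claim, take $s_0=s^*$. Given $s_p$, let $c=e_{p+1}\in V_i$. If $c\notin F_i(s_p)$, take $s_{p+1}=s_p$. Otherwise we show, for the agents $k\succeq i$ in increasing order, that the entry of $k$ stabilizes and that $y_k$ eventually stays in the corresponding set $B_\ell$.

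Assume this for the ancestors of $k$ that take part. Then eventually every scan of $k$ reaches the computation of its own entry, always with the same sets $L$, $U_\ell$ and $B_\ell$, and the play $y_k$ stays in $L$. If $k=i$, each late visit to $\Attr_L(\{c\})$ leads to a visit to $c$. Since $c$ is visited finitely often, the play eventually stays in $U_1$. For $k\neq i$ this holds because $U_1=L$.

Let $\ell$ be the least index of a layer that is visited infinitely often. Eventually the play stays in $U_\ell$. At its next visit to layer $\ell$, it is attracted to $B_\ell$. It never leaves $B_\ell$ again: the agent's moves from $B_\ell$ stay there, and $B_\ell$ has no exit in $U_\ell$. So eventually all reported nodes of $k$ lie in $B_\ell$. Every descendant of $k$ computes the same layers, since they depend only on the view of $k$, and so it selects the same entry $U_\ell$.

Let $s_{p+1}$ be $s_p$ followed by the narrowing with these stable entries. Agents that do not take part are unaffected. The sets $F_k$ have not grown, and the new $F_i$ avoids $c$. This proves the claim.

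For $p=q$, the play $y_j$ eventually stays in $F_j(s_q)$, and this set contains no node visited finitely often. Hence $\Inf(y_j)=F_j(s_q)$ for all $j$. By (C2), $y$ satisfies $\Phi$.

Finally, an agent stores only the opening data, a view, its list, a bounded number of reports, and bounded counters. Phase numbers need not be stored, because each phase uses reports of a fixed age. So the strategies have finite memory.
\end{proof}

\subsection{Solving DMBSD over Acyclic Networks}

Lemmas~\ref{lem:necessity} and~\ref{lem:sufficiency} yield our main result.

\begin{theorem}\label{thm:main}
DMBSD over acyclic networks is decidable. It is in 3NEXPTIME for combined and mapping complexity, and in NEXPTIME for domain complexity. Every solvable instance over an acyclic network has a finite-memory solution, which can be computed.
\end{theorem}

\begin{proof}
A solution exists iff a certificate does. Let $b\geq2$ bound the sizes of the link alphabets. The size of an opening protocol and the number of scripts are at most exponential in a polynomial of $K$ and $\log b$. We guess $\pi$ and $F$, enumerate the scripts, and check (C1) and (C2) on the legal ones.

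We have $N\leq\max_j|\D_j|\cdot2^{2^{O(|\Phi|)}}$. Hence $K=(N+1)^n+nN$ is at most doubly exponential in the size of the instance. If the network and the mapping are fixed, $K$ is polynomial in the size of the domains. This gives both bounds. The last statement follows by searching for a certificate and applying Lemma~\ref{lem:sufficiency}.
\end{proof}

These bounds are optimal for a network with a single fork.

\begin{theorem}\label{thm:hard}
DMBSD is 3NEXPTIME-hard for mapping and combined complexity, and NEXPTIME-hard for domain complexity. This holds for a fixed network with three agents and links $1\to3$ and $2\to3$. It also holds for one-sided domains over a fixed acyclic network with five agents.
\end{theorem}

\paragraph{Proof Outline.}
Agents $1$ and $2$ each receive the coordinates of a cell and must name its tile. Their tiles must be compatible when the cells are equal or adjacent. A separated mapping cannot compare the coordinates. We therefore force agent $3$ to copy both into its own domain, where they can be compared. Agent $3$ must catch up whenever the environment pauses, and it has no letters to spare.

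\begin{proof}
Fix a nondeterministic machine $M$ for a 3NEXPTIME-complete language. Accepting runs loop forever, and all other runs halt within the triply exponential time bound. Take the tile system and the word $w$ of Section~\ref{sec:tools}. Choose $m$, polynomial in the input length, so that for $\ell=2^{2^m}-1$ a $w$-tiling of the square of side $2^\ell$ implies acceptance. Acceptance in turn implies a $w$-tiling of $\Nat^2$.

\emph{The domains.}
A \emph{letter} is an element of $\{0,1\}^2$. A nonempty word of letters denotes a cell of $\Nat^2$, in binary with the least significant digits first. A \emph{symbol} is a letter, a bit, the sign $\$$, or a blank.

In $\D_i$, for $i=1,2$, the environment writes one symbol per round, forming \emph{stream} $i$. After each letter, the agent names a tile. In $\D_3$ the environment has no choice, and the agent writes one symbol per round on each of two \emph{tracks}. The states record the current symbols and the last tile. For each stream or track, they also record the last letter and the parity of the number of letters.

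In addition, $\D_3$ runs a finite automaton on the letters, in the order in which they are written, with track $1$ first within a round. If the letters alternate between the tracks, beginning on track $1$ and ending on track $2$, the automaton displays whether the second cell equals the first, is its right neighbor, or is its upper neighbor. Otherwise it displays nothing. Each link can carry one symbol per round. The domains and the network do not depend on the input of $M$.

\emph{The mapping.}
A stream or track is \emph{finite} if it is eventually blank. It is \emph{well-formed} if each letter and each $\$$ is immediately followed by $m$ bits, there are no other bits, and only blanks follow the bits of a $\$$. The $m$-bit number after a letter is its \emph{tag}. A sequence of tags is \emph{valid} if there is a larger tag between any two occurrences of the same tag. The largest tag then occurs at most once. By induction on the number of available tags, the maximal length of a valid sequence is exactly $\ell$.

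For $1\leq k\leq m$, let $d_k=\Diamond(\$\wedge\Next^k1)$. Define
\begin{align*}
\mathit{eq}&=\mathit{letter}\wedge\bigwedge_{k}(\Next^k1\leftrightarrow d_k),\\
\mathit{gt}&=\mathit{letter}\wedge\bigvee_k\Big(\Next^k1\wedge\neg d_k\wedge\bigwedge_{k'<k}(\Next^{k'}1\leftrightarrow d_{k'})\Big),\\
\mathit{err}&=\Diamond\big(\mathit{eq}\wedge\Next(\neg\mathit{gt}\Until\mathit{eq})\big).
\end{align*}
On a well-formed stream that contains $\$$ followed by the number $a$, the formula $\mathit{err}$ says that validity fails for the tag $a$. Let $\Theta$ consist of $\mathit{err}$, $\Diamond\$$, all $d_k$, and formulas for the properties ``finite'', ``well-formed'', ``the final parity is even'' and, for each letter $x$, ``the final letter is $x$''. Here ``final'' is expressed by $\Diamond\Box$.

The condition $\mathit{Tile}$ has two parts. First, if the final display of $\D_3$ is \emph{equal}, \emph{right} or \emph{upper}, then the final tiles of agents $1$ and $2$ are equal, horizontally compatible or vertically compatible, respectively. Second, if the letters of stream $1$ denote a cell $(k,0)$ with $k<|w|$, then the final tile of agent $1$ is $w_k$. The premise of the second part says that the letters form a given word followed by letters $(0,0)$, which nested until operators can express.

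The mapping $\Phi$ requires every formula of $\Theta$ to have the same truth value on stream $i$ and on track $i$, for $i=1,2$. It also requires $\mathit{Tile}$ whenever both streams are finite. This is a separated mapping of polynomial size.

\emph{Correctness.}
If $M$ accepts, fix a $w$-tiling of $\Nat^2$. Agents $1$ and $2$ forward their symbols and name the tile of the cell read so far. Agent $3$ copies both streams. This is a solution.

Conversely, fix a solution. Consider an outcome in which both streams are finite, well-formed and free of $\$$, and have valid tags. Then each track is finite, well-formed and free of $\$$. We claim that its tags are valid too. Suppose that validity fails on track $i$ for the tag $a$. After the stream and the track have become blank for good, let the environment write $\$$ and $a$ on stream $i$. The mapping forces the track to stay well-formed and to receive $\$$ and $a$ as well. Then $\mathit{err}$ holds on the track but not on the stream, a contradiction. Hence, in such outcomes, each track has at most $\ell$ letters.

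Now let the environment write $\ell$ letters on each stream, alternately and beginning with stream $1$, using a fixed valid sequence of tags. The $k$-th letter overall is written in round $t_k$. We choose these rounds inductively, and independently of the letters. For $0\leq k<2\ell$, consider the finitely many outcomes in which the environment writes only the first $k$ letters and their tags. Choose $t_{k+1}$ so that, in all of them, the streams and tracks are blank from round $t_{k+1}$ on. Put $t_{2\ell+1}=\infty$.

For every $k$, the parts of stream $i$ and track $i$ written before round $t_{k+1}$ then agree in parity and in last letter. By parity, agent $3$ writes at least one letter during $[t_k,t_{k+1})$ on the track of the $k$-th letter. These letters exhaust the bound $\ell$ on both tracks. So it writes exactly one letter in each interval and none elsewhere, and this letter is the $k$-th one. The final display therefore gives the true relation between the two cells.

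The rounds and the tags are fixed, and agents $1$ and $2$ receive no messages. So the final tile of agent $i$ is a function $f_i$ of its own cell. By $\mathit{Tile}$, we have $f_1=f_2$, and this function is a $w$-tiling of the square of side $2^\ell$. Thus $M$ accepts.

\emph{Domain complexity.}
Take $M$ for an NEXPTIME-complete language, so that a polynomial $\ell$ suffices. Remove the bits, the sign $\$$ and the formulas about them. Let the domains themselves allow at most $\ell$ letters on each stream and track. Let $\D_1$ also keep track of whether its letters denote a cell $(k,0)$ with $k<|w|$, and display $w_k$ if so. The domains now have polynomial size, the mapping is fixed, and the same argument applies.

\emph{One-sided domains.}
For $i=1,2$, move the naming of tiles to a new follower, whose only link comes from agent $i$ and who names a tile in every round. Add to $\mathit{Tile}$ the requirement that these tiles are eventually constant. All five domains are then one-sided, and both reductions remain correct.
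\end{proof}

\section{Mimicking over Networks with Cycles}\label{sec:cycles}

\subsection{One-sided Domains}

In the original MBSD model, each domain is controlled by one side. For such domains, cycles do no harm.

\begin{theorem}\label{thm:onesided}
For one-sided domains over arbitrary networks, DMBSD is 3NEXPTIME-complete for combined and mapping complexity, and NEXPTIME-complete for domain complexity. Every solvable instance of this kind has a finite-memory solution.
\end{theorem}

\begin{proof}
Hardness is part of Theorem~\ref{thm:hard}. For the rest, redefine $i\prec j$ to mean that $i$ is a leader, $j$ is a follower, and a path of links leads from $i$ to $j$. This is a strict partial order. Number the leaders first.

The environment has choices only in the leaders. So, under a profile $\sigma$, the messages received by a follower $j$ are determined causally by the plays of the leaders $i\prec j$. This defines $\sigma_j[y]$. In a leader there is only one way for the agent to move. Hence the causality property of Section~\ref{sec:cert} holds.

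Let opening protocols last $N$ rounds. Put $T_j=N$ for leaders and $T_j=0$ for followers, so that again $T_i\geq T_j+N$ for $i\prec j$. In Part~1 of the proof of Lemma~\ref{lem:sufficiency}, let all agents send the messages prescribed by $\pi$ during the first $N$ rounds. A stalling follower can do this: it has no environment input, so it can compute the history that it would have had under $\pi$.

The remaining arguments of Sections~\ref{sec:cert}--\ref{sec:sufficiency} use only the order $\prec$, causality, and the existence of a path of links from $i$ to $j$ when $i\prec j$, for relaying reports. They apply unchanged, and so does the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{General Domains}

In a general domain, the environment can demand an immediate answer. Two agents that hear from each other can then be forced to testify which of them was asked first. This restores the comparison of times that separation had removed.

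\begin{theorem}\label{thm:undec}
DMBSD is undecidable for three agents with fixed domains, over a fixed network with links $1\to3$, $2\to3$, $3\to1$ and $3\to2$.
\end{theorem}

\begin{proof}
Take the tile system of a universal machine $M$. We use the three domains of Theorem~\ref{thm:hard}, with only letters and blanks as symbols, and with one addition. In any round, the environment may \emph{stop} a domain. No symbol is written in that domain in this round. Its agent must immediately answer \emph{first} or \emph{second}, and the domain then freezes. Agent $3$ gives one answer concerning each of the agents $1$ and $2$. The links into agent $3$ can carry a symbol or a stop signal. The links out of agent $3$ carry one bit.

The mapping requires the following, for $i=1,2$.
\begin{enumerate}
\item[(a)] If $i$ answers \emph{second}, then $\D_3$ stops at some time. If $3$ answers \emph{second} concerning $i$, then $\D_i$ stops at some time.
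\item[(b)] If $\D_i$ and $\D_3$ both stop, then at least one of these two answers is \emph{second}.
\item[(c)] If $3$ answers \emph{second} concerning $i$, then stream $i$ and track $i$ have the same final parity and the same final letter.
\item[(d)] If $3$ answers \emph{second} twice, then $\mathit{Tile}$ holds.
\end{enumerate}
This mapping is separated.

Suppose that $M$ does not halt, so that $\Nat^2$ has a $w$-tiling. The agents play as in Theorem~\ref{thm:hard}. They also signal their stops, and answer \emph{second} exactly when they have already received the relevant stop signal. This is a solution.

Conversely, fix a solution. Let the environment write a letter on each stream in every round until it stops a domain. By (a), an agent that is stopped before its partner must answer \emph{first}, since the partner might never be stopped.

Suppose that all domains are stopped in round $t+1$. Agents $1$ and $2$ take their turns earlier, so they answer \emph{first}. By (b), agent $3$ answers \emph{second} twice. By (c), each track agrees with its stream in parity and last letter after round $t$. This holds for all $t$. So, before any stop, agent $3$ copies each letter in the round in which it is written.

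We next show that agent $i\in\{1,2\}$ learns nothing about the other stream. Suppose that there is no stop up to round $t$, and let $b_1,\dots,b_t$ be the bits sent to $i$ in these rounds. Let $\alpha(b)$ be the answer that $i$ would give if the last bit were $b$ and $\D_i$ were stopped in round $t+1$. The function $\alpha$ is determined by the first $t$ letters of stream $i$ and by $b_1,\dots,b_{t-1}$. We know that $\alpha(b_t)$ is \emph{first}. Had $\D_3$ been stopped in round $t$, agent $3$ would have answered \emph{first} and sent some bit $b'$. By (b), $\alpha(b')$ is \emph{second}. So $b_t$ is the unique bit that $\alpha$ maps to \emph{first}. By induction on $t$, the bits received by $i$ depend only on stream $i$.

Consequently, the tile named by $i$ in round $\ell$ is a function of its own cell. Stopping all domains in round $\ell+1$ and applying (d) gives a $w$-tiling of the square of side $2^\ell$, for every sufficiently large $\ell$. Thus $M$ does not halt.
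\end{proof}

\section{Related Work}\label{sec:related}

Our model extends the infinite-trace variant of MBSD discussed by \citet{DFPZ22}, and the Separated GR($k$) games of \citet{Amram21}. Both works have a single, fully informed controller. The \emph{delay property} of Amram et al., which lets the controller postpone its responses, is the precursor of our use of delayed reports. Games between one leader and one follower are also closely related to Wadge and Lipschitz reducibility of regular $\omega$-languages and partitions \citep{Wagner79,Selivanov21}. Our narrowings and jumps are modeled on Wagner's chains and superchains.

The undecidability of distributed synthesis goes back to \citet{PeR79} and \citet{PR90}. For unrestricted specifications, the decidable architectures are those without information forks \citep{FS05}. \citet{BMV18} obtain further decidable games by letting the information hierarchy change or lapse temporarily. In our setting, two agents may have incomparable information forever. Decidability has also been studied in other communication models, such as asynchronous automata with causal memory \citep{MW14} and message adversaries \citep{Bollig26}.

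The closest results restrict the specification. \citet{MT01} study conjunctions of per-process specifications, which may also constrain the messages. They obtain decidability only for sub-architectures of pipelines with inputs at both ends. Their class is incomparable with ours, which leaves messages unconstrained but allows every Boolean combination. \citet{GSZ09} also leave messages unconstrained. Their \emph{robust} specifications are decidable on uniformly well-connected architectures, where every output process can receive all inputs connected to it as early as possible. We make no such assumption on capacities. \citet{CHOP13} find decidable fragments by restricting the use of temporal operators, whereas our components range over all of LTL. To our knowledge, decidability for Boolean combinations of per-process LTL formulas on all acyclic networks is new.

Several of our tools are classical. Reducing a problem to finitely many order types follows \citet{Ramsey30}. The list in Lemma~\ref{lem:sufficiency} is a latest appearance record \citep{GH82}, and its layers are attractor decompositions in the style of \citet{McN93} and \citet{Zielonka98}. Questioning two isolated players to obtain nondeterministic lower bounds is an idea of \citet{PeR79}. The longest valid tag sequences are the Zimin words, and comparing blocks with a block at the end of the trace is a standard device in LTL lower bounds \citep{KV05}.

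\section{Conclusion and Discussion}\label{sec:conclusion}

We have shown that separating the domains and the conditions on them turns an undecidable synthesis problem into one of elementary complexity. For separated LTL mappings, information forks cause no undecidability on acyclic networks, nor on any network with one-sided domains. In both cases we have determined the exact complexity and shown that finite memory suffices. The combination of cycles and general domains is undecidable.

Two questions remain. First, Theorem~\ref{thm:undec} exhibits one undecidable cyclic network, and its proof uses up the whole capacity of two links. We do not know which other cyclic networks are undecidable, or how the answer depends on the capacities. Second, our agents keep exchanging reports forever, which is possible because the mapping does not mention the messages. It is natural to allow components about a single link, for instance to require that the link eventually falls silent. Whether decidability survives this extension is open.

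\end{document}
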